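# SPARSE FAMILIES OF MARKOV NETWORKS: A CONSTRUCTION ON FINITE POINT SETS AND AN OBSTRUCTION FOR CONTINUOUS FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every finite set of points in $\mathbb R^d$, a strictly positive distribution is constructed in which the Markov network of each marginal is the Delaunay graph of the remaining points. In the plane, all the marginals therefore have planar networks. The state spaces grow with the number of points.

Sparsity of all marginals is then shown to be impossible for two classes of fields on an open subset of $\mathbb R^d$, $d\ge2$. Suppose the variables are not independent and their laws vary continuously with the sites. For large $n$, some marginal on at most $n$ sites has at least $(1-o(1))n^2/(4k)$ edges if the field is nonsingular Gaussian with values in $\mathbb R^k$, and at least $n^{3/2}/(12q)$ edges if it is strictly positive with $q$ values. For arbitrary state spaces with locally bounded log densities, Delaunay networks on such an open set are shown to force independence.

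## 1. Introduction

Let $X=(X_t)$ be a *field*, that is, a family of random variables indexed by a set of sites. For disjoint finite sets of sites, the triple $(A,C,B)$ states that $X_A$ and $X_B$ are independent given $X_C$. The *Markov network* $M(S)$ of a finite set $S$ is the graph on $S$ in which $ab$ is a nonedge iff $(a,S-a-b,b)$ holds.

Unless stated otherwise, assume one of the following:

1. $X$ is *positive*. Each $X_t$ has finitely many values, and every finite marginal gives positive probability to every configuration.

2. $X$ is *nonsingular Gaussian*. Each $X_t$ is a vector, and every finite marginal is Gaussian with an invertible covariance matrix. The edges of $M(S)$ are then the nonzero off-diagonal blocks of the inverse matrix.

In both cases the triples form a pseudographoid: they obey symmetry, decomposition, weak union and intersection. In any pseudographoid [Pearl & Paz, 1986],

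$$(A,C,B)\text{ holds iff } M(A\cup B\cup C)\text{ has no edge between } A\text{ and } B.\tag{1}$$

The whole independence relation is thus a family of graphs on subsets of the sites. This is the viewpoint of [Paz, 1987], which notes that a family obeying the axioms need not come from a distribution, and asks for useful families of small size.

We measure size by edges, and ask whether all the graphs $M(S)$ can be sparse at once. Summing out a variable normally joins all its neighbors, so a sparse network usually has dense marginals. A Markov process on the line is the familiar exception, since each of its networks is contained in a path. Our goal is to decide whether it has a counterpart in higher dimensions. There are three results.

**I.** On any finite set of sites in $\mathbb R^d$ there are a positive field and a nonsingular Gaussian field for which every $M(S)$ is the Delaunay graph of $S$. The sizes of the variables depend on the set of sites (Corollary 6).

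**II.** On an open subset of $\mathbb R^d$, $d\ge2$, suppose the variables have a fixed size, are not independent, and have laws that vary continuously with the sites. Then some marginals have quadratically many edges in the Gaussian case, and at least order $n^{3/2}$ edges in the positive case (Theorems 9 and 10). No stationarity or differentiability is assumed.

**III.** On such an open set, infinite state spaces do not rescue the Delaunay model if the log densities are locally bounded (Theorem 12).

## 2. Some Definitions

Let $N$ be a finite set, and let $\mathcal H$ be a family of subsets of $N$ with $\emptyset\in\mathcal H$. Its members are called *ranges*.

For $S\subseteq N$, define the graph $G_{\mathcal H}(S)$ on $S$ by joining $a$ and $b$ iff $E\cap S=\{a,b\}$ for some range $E$.

The *rim* of a range $E$ is a graph. Its vertices are the $x\in E$ such that $E-x\in\mathcal H$. Two vertices $x,y$ are joined if $E-x-y\in\mathcal H$.

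Call $\mathcal H$ *peelable* if the rim of every range with at least two elements is connected and has at least two vertices.

**Example.** The intervals of a linear order form a peelable family. The rim of an interval consists of its two ends, and $G_{\mathcal H}(S)$ is the path through $S$.

If $N\subset\mathbb R^d$ and the ranges are the intersections of $N$ with closed balls, then $G_{\mathcal H}(S)$ is the *Delaunay graph* $\mathrm{Del}(S)$.

**Remarks.**

- For points in general position, $\mathrm{Del}(S)$ is the edge graph of the Delaunay triangulation. For $d=2$ it is always planar, and so has at most $3|S|$ edges.
- Two points are nonadjacent in $\mathrm{Del}(S)$ if a third point of $S$ lies on the segment between them. They are also nonadjacent if they lie on a circle on which two other points of $S$ separate them.

## 3. The Move-to-Front Operation

A *flag* of a range $E$ is an ordering of $E$ all of whose initial segments are ranges. In a peelable family every range has a flag, by induction. The possible last elements of a flag are the vertices of the rim.

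A *move* takes one element of an ordering to the front and keeps the order of the others.

**Lemma 1:** Let $\mathcal H$ be peelable and $E\in\mathcal H$. Any flag of $E$ can be changed into any other by moves, in such a way that every intermediate ordering is a flag.

**Proof:** Use induction on $n=|E|$, the case $n\le1$ being trivial. Two flags with the same last element $x$ are connected by the induction hypothesis for $E-x$. Since the rim is connected, it remains to show the following: if $x$ and $y$ are joined in the rim, then one move takes some flag ending in $x$ to some flag ending in $y$.

Put $E_n=E$. We construct sets $E_j$ of size $j$ such that $x\in E_j$ and both $E_j$ and $E_j-x$ are ranges. Given $E_j$ with $j\ge2$, the element $x$ is a vertex of its rim, and so has a neighbor $y_j$ there. For $j=n$ choose $y_n=y$. The set $E_{j-1}=E_j-y_j$ has the required properties.

Now $E_j=\{x,y_2,\dots,y_j\}$ for every $j$. Therefore both

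$$(y_2,\dots,y_n,x)\qquad\text{and}\qquad(x,y_2,\dots,y_n)$$

are flags, and moving $x$ takes the first to the second. □

**Corollary 2:** Let $\mathcal H$ be peelable, and let $E$ be a range with $|E|\ge2$. There is a word $w_E$ whose set of letters is $E$, such that the letters of every block of consecutive positions form a range.

**Proof:** Start with a flag of $E$, ending in $x$ say. By Lemma 1, pass to a flag with a different last element, and then return. Let $w_E$ list the elements moved, in order.

The elements moved in steps $i,\dots,j$ form an initial segment of the ordering after step $j$. Hence they form a range.

The element $x$ is moved at some step, since it does not remain last. After its final move it is first, and at the end it is last again. Another element can overtake it only by being moved. So every element of $E$ occurs in $w_E$. □

## 4. Half-Spaces and Balls

**Lemma 3:** Let $N$ be the vertex set of a convex polytope. The family of sets $\{x\in N:f(x)>0\}$, with $f$ affine, is peelable.

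**Proof:** Fix a range $E$ with $|E|\ge2$. Let $P$ be the set of affine functions that are positive on $E$ and negative on $N-E$. It is nonempty, open and convex. For $f\in P$, let $L(f)$ be the set of points at which $f$ attains its minimum over $E$. Subtracting a constant from $f$ shows that $E-L(f)$ is a range.

First, $x$ is a vertex of the rim iff $L(f)=\{x\}$ for some $f\in P$. One direction was just shown. For the other, take $g$ positive on $E-x$ and negative on the rest of $N$. Some convex combination of $g$ and a member of $P$ vanishes at $x$. Adding a small positive constant gives the required $f$. In particular, the rim is nonempty.

Next we show that the rim is connected. No three points of $N$ are collinear, so the functions that agree at three given points form a subspace of codimension two. Let $L(f)=\{x\}$ and $L(f')=\{x'\}$. After a small perturbation, $f$ is injective on $N$ and the segment from $f$ to $f'$ avoids all these subspaces. Along the segment, $L$ is a singleton except at finitely many functions. When it changes from $\{y\}$ to $\{y'\}$, it passes through $\{y,y'\}$, so $y$ and $y'$ are joined. This gives a path from $x$ to $x'$.

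Finally, let $x$ be a vertex of the rim. Take $g$ positive at $x$ and negative on $N-x$, and travel from a member of $P$ toward $g$. The value at $x$ stays bounded away from zero, and the values on $N-E$ stay negative. Just before a value on $E-x$ first reaches zero, we have $f\in P$ with $x\notin L(f)$. A perturbation of $f$ gives a second vertex of the rim. □

For this family, $G_{\mathcal H}(S)$ is the edge graph of the polytope $\operatorname{conv}S$. Indeed, an edge can be cut off by shifting a supporting hyperplane. Conversely, suppose that $a,b$ are the only points of $S$ at which $f>0$. We may assume $f(a)<f(b)$. Then $f$ increases along some edge leaving $a$, and that edge must end at $b$.

**Corollary 4:** For every finite $N\subset\mathbb R^d$, the intersections of $N$ with closed balls form a peelable family.

**Proof:** Project $N$ stereographically onto a sphere and add the north pole. The resulting points are the vertices of a polytope. The sets cut out by balls correspond to the ranges of Lemma 3 that omit the pole. The rim of a range depends only on the ranges contained in it, so this subfamily is peelable. □

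## 5. A Perfect Realization of a Peelable Family

Consider the following construction.

1. Input a family $\mathcal H$ on $N$ which is a union of peelable families.

2. For each range $E$ with $|E|\ge2$, form the word $w_E$ of Corollary 2, inside a peelable subfamily containing $E$.

3. Attach to the positions of $w_E$ a Markov chain $Y^E_1,Y^E_2,\dots$ with correlations $2^{-|i-j|}$. Use uniform $\pm1$ variables for the positive version, and standard normal variables for the Gaussian version. Different words receive independent chains.

4. Let $X_a$ be the tuple of all variables attached to occurrences of the letter $a$, together with one further independent variable of the same kind.

**Theorem 5:** Let $\mathcal H$ be a union of peelable families on a finite set $N$. The field constructed above is positive (respectively, nonsingular Gaussian), and

$$M(S)=G_{\mathcal H}(S)\qquad\text{for every }S\subseteq N.$$

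Moreover, $(A,C,B)$ holds iff every range that meets both $A$ and $B$ also meets $C$.

**Proof:** The chains have positive joint densities, and each variable belongs to exactly one site. Hence the field is positive, or nonsingular.

Fix $S$, and call a position *retained* if its letter is in $S$. The retained variables of a word again form a Markov chain. The log density of $X_S$ is therefore a sum of one-variable terms and of terms $\beta\,y^E_iy^E_j$ with $\beta>0$. There is one term of the second kind for each pair of consecutive retained positions $i<j$ of a word.

The pair $ab$ is a nonedge iff the log density is the sum of a function free of $x_a$ and a function free of $x_b$. So $ab$ is an edge of $M(S)$ iff $a$ and $b$ occupy consecutive retained positions of some word.

If they do, the letters of the block from $i$ to $j$ form a range that meets $S$ in exactly $\{a,b\}$. Conversely, suppose $E\cap S=\{a,b\}$. The retained positions of $w_E$ carry only the letters $a$ and $b$, and both occur. They therefore occur consecutively somewhere. This proves $M(S)=G_{\mathcal H}(S)$.

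Now let $S=A\cup B\cup C$. An edge between $A$ and $B$ gives a range that meets both sets and misses $C$. Given such a range $E$, some two consecutive retained positions of $w_E$ carry a letter of $A$ and a letter of $B$, and they give an edge. The last assertion follows from (1). □

**Corollary 6:** For every finite $N\subset\mathbb R^d$ there are a positive field and a nonsingular Gaussian field on $N$ with $M(S)=\mathrm{Del}(S)$ for all $S\subseteq N$. If $N$ is the vertex set of a convex polytope, the same holds with the edge graph of $\operatorname{conv}S$ in place of $\mathrm{Del}(S)$. The sizes of the variables depend on $N$.

## 6. An Example

Take the five sites

$$a=(-2,0),\quad b=(2,0),\quad u=(0,1),\quad v=(0,-1),\quad z=(0,0).$$

Their Delaunay graph is the cycle $a\,u\,b\,v$, with $z$ joined to all four vertices. Deleting $z$ creates the edge $uv$. It does not create $ab$, because every disc containing $a$ and $b$ contains $u$ or $v$.

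The set $E=\{a,b,u,z\}$ is a range, with flag $(b,z,u,a)$. We cannot move $a$ at once, since $\{a,b\}$ is not a range. The following moves pass through flags only:

$$bzua\to ubza\to zuba\to azub\to uazb\to zuab\to bzua.$$

They give $w_E=u\,z\,a\,u\,z\,b$. Deleting $z$ leaves $u\,a\,u\,b$, and deleting $u$ leaves $z\,a\,z\,b$. This chain joins $a$ to $b$ only when both $u$ and $z$ are summed out.

## 7. Pseudographoids on a Continuum

In Sections 7–9, $\Omega$ is an open subset of $\mathbb R^d$ with $d\ge2$.

Call a pseudographoid on the finite subsets of $\Omega$ *open* if every edge of every $M(S)$ survives all sufficiently small displacements of the points of $S$.

We use the following form of [Blagojević & Ziegler, 2014, Theorem 1.2]; see also [Karasev, Hubard & Aronov, 2014].

**Equalization Theorem.** Let $m$ be a prime power, and let $U$ be an open two-dimensional disc. Let $f_1,\dots,f_m$ be continuous real functions on the $m$-tuples of distinct points of $U$, such that permuting the points permutes the $f_i$ in the same way. Then $f_1=\dots=f_m$ at some tuple.

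**Lemma 7:** In an open pseudographoid, let $ab$ be an edge of $M(K\cup\{a,b\})$, where $a,b\notin K$. There is an open two-dimensional disc $U\subset\Omega$, disjoint from $K\cup\{a\}$, such that for every finite nonempty $Z\subset U$, the site $a$ has a neighbor in $Z$ in $M(K\cup\{a\}\cup Z)$.

**Proof:** Take $U$ around $b$, so small that $(a,K,z)$ fails for every $z\in U$. If $a$ had no neighbor in $Z$, then (1) would give $(a,K,Z)$. Decomposition would then give $(a,K,z)$ for $z\in Z$. □

**Theorem 8:** In the setting of Lemma 7, for every prime power $m$ there is a set $Z\subset U$ of $m$ sites, all adjacent to $a$ in $M(K\cup\{a\}\cup Z)$. Thus an open pseudographoid on $\Omega$ has either no edges or unbounded degrees.

**Proof:** Let $C_i$ be the set of tuples $(z_1,\dots,z_m)$ for which $az_i$ is a nonedge. It is closed in the space of tuples of distinct points. Let $f_i$ be the minimum of $1$ and the distance to $C_i$. At some tuple all the $f_i$ are equal. By Lemma 7 one of them is positive, so all are. □

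## 8. Dense Marginals of Continuous Fields

Call a field on $\Omega$ *continuous* if the law of $(X_{t_1},\dots,X_{t_n})$ depends continuously on the tuple of distinct sites. Nothing is required when sites collide, so independent measurement noise is allowed. An edge means that a continuous function of the law is nonzero. Hence the pseudographoid of a continuous positive or nonsingular Gaussian field is open.

Call the field *dependent* if its variables are not mutually independent. By (1), some $M(S)$ then has an edge.

Let $e(n)$ be the largest number of edges of $M(S)$ over all $S\subset\Omega$ with $|S|\le n$.

**Theorem 9:** Every continuous, dependent, nonsingular Gaussian field on $\Omega$ with values in $\mathbb R^k$ satisfies

$$e(n)\ge(1-o(1))\frac{n^2}{4k}.$$

**Proof:** Take $S=K\cup\{a\}\cup Z$ from Theorem 8, and let $J$ be the inverse covariance matrix of $X_S$. The inverse covariance matrix of $X_{S-a}$ has blocks

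$$J_{yz}-J_{ya}J_{aa}^{-1}J_{az}.$$

For each $z\in Z$, choose a nonzero column $v_z\in\mathbb R^k$ of $J_{aa}^{-1/2}J_{az}$. Let $H$ be the graph on $Z$ whose edges are those present in $M(S)$ or in $M(S-a)$. If $yz$ is a nonedge of $H$, then $J_{ya}J_{aa}^{-1}J_{az}=0$, so $v_y$ and $v_z$ are orthogonal.

Thus $H$ has no independent set of size $k+1$. By Turán's theorem it has at least $m(m-k)/(2k)$ edges. One of $M(S)$ and $M(S-a)$ contains at least half of them. To finish, choose a prime $m\le n-|K|-1$ with $m=(1-o(1))n$. □

For discrete variables there is a further difficulty. Different neighbors may interact with $a$ under different values of the remaining variables. We equalize a different quantity in order to find one assignment that serves several neighbors.

**Theorem 10:** Every continuous, dependent, positive field on $\Omega$ with values in $\{0,\dots,q-1\}$ satisfies, for all sufficiently large $n$,

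$$e(n)\ge\frac{n^{3/2}}{12q}.$$

**Proof:** Choose $a,b,K$ and a value of $X_K$ under which $X_a$ and $X_b$ are dependent. Conditioning on this value gives a continuous positive field on $\Omega-K$. Each edge of its network on $S$ is an edge of $M(S\cup K)$. At the cost of $|K|$ sites, we may therefore assume $K=\emptyset$.

Take $U$ from Lemma 7, a prime $m$, and $Z\subset U$ of size $m$. For the distribution $p$ on $Z\cup\{a\}$, use the Möbius expansion

$$\log p(x)=\sum_A\phi_A(x_A),\qquad \phi_A(x_A)=\sum_{C\subseteq A}(-1)^{|A-C|}\log p(x_C,0).$$

Here $(x_C,0)$ has value $0$ outside $C$. Two sites are adjacent iff they lie in some $A$ with $\phi_A\not\equiv0$. This is the usual proof of the Hammersley–Clifford theorem [Lauritzen, 1996].

For nonempty $B\subseteq Z$, put $g(B)=\max|\phi_{B\cup\{a\}}|$. By the Equalization Theorem, we can choose $Z$ so that, for some $\tau$,

$$\sum_{B\ni z}g(B)=\tau\qquad\text{for all }z\in Z.$$

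Lemma 7 gives $\tau>0$.

Let $H$ be the graph on $Z$ whose edges are those present in $M(Z\cup\{a\})$ or in $M(Z)$, and let $\ell$ be their number. Write $H[z]$ for $z$ together with its neighbors. If $z\in B$ and $g(B)>0$, then $B\subseteq H[z]$.

Put $\Delta=2(1+2\ell/m)$. The set $Z'$ of sites with $|H[z]|\le\Delta$ has at least $m/2$ elements. Draw $z$ uniformly from $Z'$, and then draw $B\ni z$ with probability $g(B)/\tau$. Any set that can be drawn has size at most $\Delta$. So for every $u\in Z$,

$$\Pr(u\in B)=\sum_{B\ni u}\frac{|B\cap Z'|\,g(B)}{|Z'|\,\tau}\le\frac{2\Delta}{m}.$$

Draw $q$ independent pairs $(z_s,B_s)$. For $s\ne t$, the probability that $H[z_s]$ meets $B_t$ is at most $2\Delta^2/m$.

Suppose that $2q^2\Delta^2\le m$. Then in some outcome $H[z_s]\cap B_t=\emptyset$ for all $s\ne t$. In particular, the $B_s$ are disjoint, and the $z_s$ are pairwise nonadjacent in $H$.

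Since $\phi_{B_s\cup\{a\}}\not\equiv0$, there is an assignment to $Z-z_s$, zero outside $B_s$, under which some log odds ratio of $X_a$ and $X_{z_s}$ is nonzero. That ratio depends only on the values in $H[z_s]-z_s$. Combine these assignments on the sets $B_s-z_s$, put $0$ on the rest of $Z-\{z_1,\dots,z_q\}$, and condition on the result.

The conditional distribution is a product of factors $\psi_s(x_a,x_{z_s})$, each with a nonzero log odds ratio. So the $X_{z_s}$ are independent given $X_a$, and each of them is dependent on $X_a$. They are also independent when $X_a$ is summed out, because they are nonadjacent in $M(Z)$.

Choose functions $f_s(X_{z_s})$ of mean zero with $h_s=\mathbb E[f_s\mid X_a]\ne0$. For $s\ne t$,

$$\mathbb E\,h_sh_t=\mathbb E\,f_sf_t=0.$$

This gives $q$ nonzero orthogonal functions of $X_a$ with mean zero. Such functions form a space of dimension $q-1$, a contradiction.

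Hence $2q^2\Delta^2>m$, that is,

$$\ell>\frac{m^{3/2}}{4\sqrt2\,q}-\frac m2.$$

One of the two networks has at least $\ell/2$ edges. Choose $m$ as in Theorem 9, and note that $8\sqrt2<12$. □

**Corollary 11:** For a field as in Theorem 9 or 10, there is no $r$ such that every finite marginal factorizes over a directed acyclic graph with at most $r$ parents per vertex.

**Proof:** The factor of a vertex would involve at most $r+1$ sites, giving $e(n)\le nr(r+1)/2$. □

## 9. Delaunay Networks with Arbitrary State Spaces

The variables in Corollary 6 grow with $N$. One might therefore hope for a limit on $\Omega$ with infinite state spaces.

Call a field *locally bounded* if its variables take values in a probability space, its finite marginals have densities $p_S$ with respect to the product measure, and $\|\log p_S\|_\infty$ is bounded on every compact set of tuples of distinct sites. Such a field obeys the four pseudographoid axioms and contraction. Statements about densities are meant almost everywhere.

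**Theorem 12:** If a locally bounded field on $\Omega$ satisfies $M(S)\subseteq\mathrm{Del}(S)$ for every finite $S\subset\Omega$, then its variables are mutually independent.

**Proof:** For $y,z\in S$, define the function

$$\Lambda_S(y,z)=\log\frac{p_S(x_y,x_z,\cdot)\,p_S(x'_y,x'_z,\cdot)}{p_S(x_y,x'_z,\cdot)\,p_S(x'_y,x_z,\cdot)}.$$

It vanishes iff $yz$ is a nonedge of $M(S)$. A nonedge $uv$ gives $p_S\,p_{S-u-v}=p_{S-u}\,p_{S-v}$. This yields two rules for $\Lambda_S=\Lambda_S(y,z)$ and $u,v\notin\{y,z\}$.

**(A)** If $u$ is nonadjacent to $y$ or to $z$, then $\Lambda_S=\Lambda_{S-u}$.

**(B)** If $uv$ is a nonedge, then $\Lambda_S+\Lambda_{S-u-v}=\Lambda_{S-u}+\Lambda_{S-v}$.

We will split one interaction into $2/\varepsilon$ pieces, and show that each piece is $O(\varepsilon^2)$.

*Step 1: Reduction.* It suffices to prove $(a,K_0,b)$ for arbitrary $a,b$ and finite $K_0$. Work in a plane through $a$ and $b$, with origin $a$. Choose the unit so that the closed disc of radius $4$ about $a$ lies in $\Omega$ and misses $K_0\cup\{b\}$. Put

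$$b_1=(1,0),\quad b_2=(0,1),\quad b_3=(-1,0),\quad b_4=(0,-1),$$

and let $B=\{b_1,\dots,b_4\}$ and $S_0=K_0\cup B\cup\{a\}$.

We shall prove $\Lambda_{S_0}(a,b_1)=0$. The same proof applies to the other $b_i$, so (1) gives $(a,K_0,B)$. A disc containing $a$ and $b$ contains a unit disc with $a$ on its boundary, and hence contains a point of $B$. Thus $(a,K_0\cup B,b)$ holds as well. Contraction and decomposition then give $(a,K_0,b)$.

*Step 2: Splitting.* Fix $R\ge7$, to be chosen in Step 4, and put $\eta=1/(4R)$. For $-1\le t\le1$, let $C_t$ be the circle $x^2+y^2-x+ty=0$, which passes through $a$ and $b_1$. The rays from $b_1$ through $(0,\eta)$ and $(0,-\eta)$ meet it again at

$$c(t)=\frac{\eta}{1+\eta^2}(\eta+t,\ 1-t\eta),\qquad \bar c(t)=\frac{\eta}{1+\eta^2}(\eta-t,\ -1-t\eta).$$

Let $F(s,t)$ be $\Lambda_S(a,b_1)$ for $S=S_0\cup\{c(s),\bar c(t)\}$.

On $C_{-1}$, the points $a,b_2$ separate $c(-1)$ from $b_1$. On $C_1$, the points $a,b_4$ separate $\bar c(1)$ from $b_1$. By (A),

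$$F(-1,1)=\Lambda_{S_0}(a,b_1).$$

For $r<s<t$, consider $S=S_0\cup\{c(r),c(s),\bar c(s),\bar c(t)\}$. The pairs $\{a,b_1\}$ and $\{c(s),\bar c(s)\}$ separate each other on $C_s$, so both are nonedges. Moreover, $c(s)$ lies between $b_1$ and $c(r)$, and $\bar c(s)$ lies between $b_1$ and $\bar c(t)$. Applying (B) to $c(s),\bar c(s)$, and then (A), gives

$$F(r,t)=F(r,s)+F(s,t).\tag{2}$$

*Step 3: A zigzag.* Let $0<\varepsilon\le1/(16R)$ and $-1\le s\le1-\varepsilon$. Put $c=c(s)$, $\bar c=\bar c(s+\varepsilon)$, and

$$K=K_0\cup\{b_2,b_3,b_4,c,\bar c\}.$$

In this step we describe the sites by their images under the inversion $v\mapsto v/|v|^2$, and write $o$ for the origin of the image plane. A disc becomes a region $\Gamma$ that misses $o$. This region is a disc, a half-plane, or the complement of an open disc. If the original disc contains $a$, the complement of $\Gamma$ is convex.

The $b_i$ are fixed, and $C_t$ becomes the line $x=1+ty$. The points $c,\bar c$ have ordinates $Y_1,-Y_2$ with $R\le Y_i\le8R$. Let $h$ be the signed horizontal distance to the right of the line $c\bar c$. Then $h(o)<0$, and

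$$0<h(b_1)=\frac{\varepsilon Y_1Y_2}{Y_1+Y_2}\le4R\varepsilon.$$

Choose $z_0$ on $y=\frac12$ with $h(z_0)=1$. From a point $z_i$ on $y=\frac12$, travel toward $\bar c$ until $y=-\frac12$. From a point $z_i$ on $y=-\frac12$, travel toward $c$ until $y=\frac12$. Call the new point $z_{i+1}$. All these points have $\frac14\le x\le\frac52$, and $h(z_i)\ge(1-1/R)^i$.

Let $m$ be the largest integer with $(1-1/R)^{m+1}\ge4R\varepsilon$. Then

$$m\ge\frac R2\log\frac1\varepsilon-O_R(1).$$

The triangle $z_i\,c\,\bar c$ contains $z_{i+1}$, and the triangle $z_m\,c\,\bar c$ contains $b_1$. By the convexity noted above, a disc that contains $a$ and misses the vertices of such a triangle misses all of it. Hence

$$(a,\,K\cup\{z_i\},\,z_{i+1})\ \text{ for } i<m,\qquad\text{and}\qquad(a,\,K\cup\{z_m\},\,b_1).\tag{3}$$

We now bound the interaction of $z_i$ and $z_{i+1}$ in $S=K\cup\{z_i,z_{i+1}\}$, independently of $R$. Suppose $z_{i+1}$ lies on the segment $z_ic$; the other case is symmetric. We claim that $\bar c\,z_{i+1}$ is a nonedge.

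Otherwise some region $\Gamma$ contains $\bar c,z_{i+1}$ and misses $z_i,c,o$. Its complement cannot be convex, so $\Gamma$ is a disc. The segment $z_{i+1}\bar c$ passes to the right of $o$ and to the left of $z_i$. It therefore crosses the segment $oz_i$ at a point $v$, and

$$|v-z_{i+1}|\,|v-\bar c|\ge\tfrac12\left(R-\tfrac12\right)>2>\tfrac14|z_i|^2\ge|v-o|\,|v-z_i|.$$

By the intersecting chords theorem, $\Gamma$ contains $o$ or $z_i$. This contradiction proves the claim.

By (A), we may delete $\bar c$ without changing $\Lambda_S(z_i,z_{i+1})$. In the original plane, only one remaining site, namely $c$, is close to $a$. The remaining sites thus range over a compact set of tuples of distinct points that does not depend on $R,s,\varepsilon$ or $i$. So $\|\Lambda_S(z_i,z_{i+1})\|_\infty\le\gamma$, with $\gamma>0$ independent of these parameters.

*Step 4: Decay along the zigzag.* Condition on $X_K$. Let $\rho_{yz}$ be the joint density of $X_y,X_z$ divided by the product of their marginal densities. Exponentiating the bound on $\Lambda_S$ and integrating out the primed values gives

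$$\rho_{z_iz_{i+1}}\ge\delta:=e^{-\gamma}.$$

By (3), with $P$ the conditional law of $X_{z_i}$,

$$\rho_{az_{i+1}}-1=\int(\rho_{az_i}-1)(\rho_{z_iz_{i+1}}-\delta)\,dP.$$

The second factor is nonnegative and has integral $1-\delta$. The same formula, with $0$ in place of $\delta$, applies to the last step from $z_m$ to $b_1$. Local boundedness gives $\|\rho_{az_0}-1\|_\infty=O_R(1)$. Therefore

$$\|\rho_{ab_1}-1\|_\infty=O_R\big((1-\delta)^m\big)=O_R\big(\varepsilon^{\delta R/2}\big).$$

Since $\delta$ does not depend on $R$, we may fix $R\ge4/\delta$. The function $F(s,s+\varepsilon)$ is a signed sum of four values of $\log\rho_{ab_1}$. It is therefore $O(\varepsilon^2)$, uniformly in $s$.

Divide $[-1,1]$ into equal intervals of length $\varepsilon$. By (2), $F(-1,1)=O(\varepsilon)$. Letting $\varepsilon\to0$ gives $\Lambda_{S_0}(a,b_1)=0$. □

## 10. Some Remarks

1. Every single undirected graph is perfectly realized by a positive distribution [Geiger & Pearl, 1993]. Theorem 5 contains this result: take as ranges the vertex sets of the paths of the graph, which form a union of interval families. The use of independent products comes from that work.

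   If zero probabilities are allowed, the graphs $G_{\mathcal H}(S)$ are easily realized by giving all sites of each range a copy of one coin; compare [Matúš, 1992]. The content of Theorem 5 is positivity. Corollary 2 is a discrete relative of the question about Peano curves with convex subarcs studied in [Pach & Rogers, 1983].

2. Ancestral graph models are also closed under marginalization [Richardson & Spirtes, 2002]. Like undirected and directed acyclic graph models, they obey singleton transitivity [Sadeghi, 2017]. The model of Section 6 does not. There $a$ and $b$ are independent given $\{u,v\}$ and given $\{u,v,z\}$, while $z$ is dependent on each of them given $\{u,v\}$. So Delaunay models are not contained in these classes.

3. Delaunay neighborhoods have long been used for spatial interaction [Besag, 1975; Baddeley & Møller, 1989; Dereudre, Drouilhet & Georgii, 2012]. Those models do not require the law on a smaller set of sites to be a marginal of the law on a larger one. Corollary 6 meets that requirement on every finite set.

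4. Gaussian processes on the line with tridiagonal inverse covariance matrices are studied in [Ding & Zhang, 2018]. Their extension to higher dimensions requires the sites to form a lattice. The constructions of [Vecchia, 1988], [Lindgren, Rue & Lindström, 2011] and [Datta et al., 2016] obtain sparsity on a chosen set of sites or a mesh.

   Theorem 9 shows that, for continuous nonsingular dependent fields, some restriction on the sites is unavoidable. It concerns exact zeros and the worst set of sites. It says nothing about approximate sparsity or typical sites.

5. For $m=2$, the Equalization Theorem amounts to exchanging two points without a collision. This is the idea behind Mairhuber's theorem on interpolation [Mairhuber, 1956].

6. Three hypotheses of Theorem 9 are easily seen to be needed. An Ornstein–Uhlenbeck process $Y$ on the line has $e(n)=n-1$. Composing it with an injection of the plane into the line gives a discontinuous planar field with the same property. The field $X_{(s,t)}=Y_s$ is continuous and sparse, but singular.

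7. The Gaussian variables in Corollary 6 must grow. Suppose $a$ has $m$ neighbors in a planar graph $\mathrm{Del}(S)$. At least $m/6$ of them are pairwise nonadjacent in the planar graph $\mathrm{Del}(S-a)$, and hence also in $\mathrm{Del}(S)$. The orthogonality argument of Theorem 9 gives $\dim X_a\ge m/6$. Our construction is far more costly: the induction in Lemma 1 bounds the length of $w_E$ only by $2\,|E|!$.

## 11. Problems for Further Study

1. Can Corollary 6 be achieved with polynomially many bits, or Gaussian coordinates, per site?

2. Can the exponent $3/2$ in Theorem 10 be raised to $2$?

3. Must a scalar field as in Theorem 9 have, for every $n$, a set of $n$ sites whose network is complete?

4. Is there a continuous, locally bounded, dependent field on the plane, with an infinite state space, for which $e(n)=O(n)$?
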